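# Deep input convex neural networks act as shallow networks on smooth transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex neural networks (ICNNs) are widely used to represent optimal transport maps as gradients of convex functions. They are universal approximators, but this does not tell us which maps they can represent at a feasible size. We prove a structure theorem for a Gaussian source in $\mathbb R^d$. Let $g$ be an ICNN with $S$ neurons and arbitrary depth, weights and admissible activations. Then there is a one-hidden-layer ReLU network with only $d\,\mathrm{polylog}(Sd)$ neurons whose gradient has the same correlation as $\nabla g$ with every Lipschitz vector field, up to any fixed relative error. Every Lipschitz optimal transport map approximated by $\nabla g$ can be recovered from this shallow network with essentially the same accuracy. The set of such maps therefore has, up to logarithmic factors, the metric entropy of the linear maps. We also obtain a general test, in terms of the Hermite coefficients of a map, which certifies that approximating it requires $\exp(d^{\Omega(1)})$ neurons. The proofs rest on an invariance principle for ICNNs whose error is polylogarithmic in their size.

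## 1 Introduction

Transporting Gaussian noise to a data distribution is a basic task in generative modeling. Optimal transport selects a canonical map for it, the gradient of a convex function. Makkuva et al. (2020), building on Taghvaei and Jalali (2019), learn this map by a minimax optimization over two input convex neural networks (Amos et al., 2017). They justify the architecture by a universal approximation theorem (Chen et al., 2019).

That justification allows a number of neurons exponential in the dimension. The hope behind a deep architecture is that composition reaches complicated maps at a moderate size. Lower bounds are known for particular combinatorial functions (Hertrich and Loho, 2024), but they do not describe the transport maps that a deep ICNN can express.

We show that, on smooth maps from a Gaussian, composition adds very little. By Theorem 3.1, Lipschitz vector fields cannot distinguish the gradient of an ICNN from that of a one-hidden-layer network of nearly linear width. The size $S$ of the ICNN enters only through a power of $\log S$, and its depth and weights do not enter. In particular, ICNNs with $\exp(d^{o(1)})$ neurons can encode only $d^{2+o(1)}$ bits about a smooth transport map at fixed relative accuracy (Corollary 3.2).

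The main tool is an invariance principle (Theorem 3.4). If a random vector looks Gaussian to a class of smooth test functions, then after smoothing and a slight contraction it cannot make an ICNN larger than a Gaussian does. We prove this by replacing each neuron with a maximum of few affine functions. We then construct nearly Gaussian perturbations in prescribed directions, which constrains the Hermite coefficients of every ICNN (Theorem 3.6). Section 4 illustrates how this constraint gives exponential lower bounds.

**Notation.** $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, and $Y,Y',Z$ have law $\gamma$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|v\|$ for the $L^2(\gamma)$ norm of a vector field. Constants $c,C>0$ may change from line to line.

For a tensor $T$ of order $k$, $\|T\|_{\rm inj}$ is the maximum of $\langle T,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors. Its dual norm is $\|\cdot\|_{\rm nuc}$. For $k\ge2$, $\|T\|_{\rm flat}$ is the largest operator norm of a matrix obtained by splitting the indices of $T$ into two nonempty groups. Thus $\|T\|_{\rm inj}\le\|T\|_{\rm flat}$ and $|T|\le\sqrt d\,\|T\|_{\rm flat}$.

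The Hermite tensors are $H_k(y)=(-1)^ke^{|y|^2/2}\nabla^ke^{-|y|^2/2}$, and $T(H_j)$ denotes contraction with the last $j$ indices of $T$. A vector field has coefficients $\hat v_k=\mathbb E[v(Y)\otimes H_{k-1}(Y)]$, with
$$\mathbb E\langle v(Y),w(Y)\rangle=\sum_{k\ge1}\frac{\langle\hat v_k,\hat w_k\rangle}{(k-1)!}.\tag{1}$$
For $v=\nabla g$ these tensors are symmetric, and we denote them by $g_k$.

## 2 Background on optimal transport and ICNNs

Let $P$ have finite second moments. By Brenier's theorem, the optimal map from $\gamma$ to $P$ for the cost $\frac12|x-y|^2$ is the gradient of a convex function (Villani, 2003, Theorem 2.12). Makkuva et al. (2020) express the optimal cost as
$$W_2^2(P,\gamma)=C_{P,\gamma}+\sup_f\inf_g\mathcal V(f,g),\qquad \mathcal V(f,g)=-\mathbb E_Pf-\mathbb E\big[\langle Y,\nabla g(Y)\rangle-f(\nabla g(Y))\big].\tag{2}$$
Here $f,g$ are convex and $C_{P,\gamma}$ is half the sum of the second moments. The inner infimum is attained at the conjugate $f^*$. Their method restricts $f$ and $g$ to ICNNs and returns $\nabla g$.

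An ICNN has layers $z_{l+1}=\sigma_l(W_lz_l+A_lx+b_l)$, with $W_0=0$ and $W_l\ge0$ entrywise. Its activations are convex, and nondecreasing after the first layer. We work with a more general model.

**Definition 2.1.** A *convex circuit of size $S$* is a sequence of functions $z_1,\dots,z_S=g$ on $\mathbb R^d$. Each $z_i$ is either affine or a *gate* $z_i=\Phi_i(z_j,z_k)$, where $j,k<i$ and $\Phi_i:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in each argument.

An ICNN with $S$ neurons is a convex circuit of size $O(S^2)$. For the first layer, note that every convex $\sigma$ can be written as $\sigma_+(u)+\sigma_-(-u)$ with $\sigma_\pm$ convex and nondecreasing. Maximum and log-sum-exp gates are also allowed. Throughout, $\ell=\log(8Sd)$.

## 3 A collapse theorem for input convex neural networks

By the Gaussian Poincaré inequality, a centered 1-Lipschitz vector field has norm at most $\sqrt d$. Its correlation with $\nabla g$ is therefore measured on the scale $\sqrt d\,\|\nabla g\|$.

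**Theorem 3.1.** *For every $\eta>0$ there is $C=C(\eta)$ with the following property. For every convex circuit $g$ of size $S$ with $\|\nabla g\|<\infty$, there is a network*
$$s(y)=\sum_{i=1}^mc_i(\langle u_i,y\rangle-b_i)_+,\qquad m\le d\,\ell^{C},$$
*such that, for every 1-Lipschitz $v:\mathbb R^d\to\mathbb R^d$,*
$$\big|\mathbb E\langle\nabla g(Y)-\nabla s(Y),v(Y)\rangle\big|\le\eta\sqrt d\,\|\nabla g\|.$$
*Moreover $|u_i|=1$, $|b_i|\le\ell^C$ and $\sum_i|c_i|\le\ell^C\sqrt d\,\|\nabla g\|$.*

*Proof sketch.* The Hermite coefficients of a Lipschitz field have bounded flattening norm. By Theorem 3.6 and duality, $g_k$ acts on such tensors like a short sum of rank-one tensors. Each rank-one term is a ridge function. Appendix C gives the proof. ∎

The theorem has a consequence in the usual $L^2$ error. Let $\mathcal B$ be the set of centered 1-Lipschitz gradients of convex functions. Up to scaling and translation, these are all the Lipschitz optimal maps from $\gamma$. The set $\mathcal B$ is closed and convex in $L^2(\gamma)$. Let $\Pi$ be the projection onto it.

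**Corollary 3.2.** *Fix $\theta,\eta\in(0,1)$. Let $\mathcal B(S,\theta)$ be the set of $v\in\mathcal B$ with $\|\nabla g-v\|\le\theta\sqrt d$ for some convex circuit $g$ of size $S$.*

1. *For each $v\in\mathcal B(S,\theta)$, some one-hidden-layer ReLU network $s$ of width at most $d\,\ell^{C(\eta)}$ satisfies $\|\Pi\nabla s-v\|\le(\theta+\eta)\sqrt d$.*
2. *The set $\mathcal B(S,\theta)$ is covered by $\exp(d^2\ell^{C(\eta)})$ balls of radius $(\theta+2\eta)\sqrt d$.*

For small $\theta$ and $\eta$, the linear maps in $\mathcal B$ already require $\exp(cd^2)$ balls. The entropy bound is thus sharp up to the power of $\ell$.

**Remark 3.3.** The network $s$ has signed weights and need not be convex. We do not claim that $\nabla s$ is close to $\nabla g$ in $L^2$, and we do not know whether $\Pi$ can be omitted in Corollary 3.2. The exponent $C(\eta)$ grows as $\eta\to0$, so the results concern high dimension at fixed relative accuracy.

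### 3.1 An invariance principle for ICNNs

We measure the distance of a random vector from the Gaussian by
$$\Delta_r(X_0)=\sup\big\{|\mathbb E\varphi(X_0)-\mathbb E\varphi(Y)|:\ \varphi\in C^r,\ |\varphi|\le1,\ \|\nabla^j\varphi\|_{\rm nuc}\le1\text{ for }1\le j\le r\big\}.$$

**Theorem 3.4.** *Let $r\ge1$ and $0<\varepsilon\le1/4$. Suppose $\mathbb E|X_0|^2\le2d$, and put $X=(X_0+Z)/\sqrt2$ with $Z$ independent of $X_0$. For every convex circuit $g$ of size $S$ and every $t\in\mathbb R$,*
$$\mathbb P\big(g((1-\varepsilon)^2X)>t\big)\le16\,\mathbb P(g(Y)>t)+\varepsilon+\Big(\frac{C_r\log^4(Sd/\varepsilon)}{\varepsilon^5}\Big)^r\Delta_r(X_0).$$

*Proof sketch.* We replace each gate by a maximum of quasi-polynomially many affine functions. The replacement lies above the gate at most contracted samples of $X$, and below it at most Gaussian samples. We find it by minimizing a penalized loss. The optimality conditions match masses and means on each linear region. Log-concavity then prevents these regions from being very small, so there are few of them. Appendix A gives the proof. ∎

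**Remark 3.5.** The invariance principles of Harsha et al. (2012) and Chernozhukov et al. (2013) apply to polytopes, with error polylogarithmic in the number of facets. A sublevel set of a ReLU ICNN can have $2^{\Omega(S)}$ facets, so those bounds would be polynomial in $S$. Theorem 3.4 is one-sided and needs a contraction, but it is polylogarithmic in $S$.

### 3.2 Hermite analysis of the learned transport map

A tensor with small injective norm has little correlation with any single ridge polynomial. The next theorem says that a whole circuit cannot correlate with it either, provided its flattenings are bounded.

**Theorem 3.6.** *For each $k\ge2$ there is $C_k$ with the following property. Let $g$ be a convex circuit of size $S$ with $\|\nabla g\|<\infty$, and let $0<\eta<1$. If a tensor $T$ of order $k$ satisfies*
$$\|T\|_{\rm flat}\le1,\qquad\|T\|_{\rm inj}\le(\eta/\ell)^{C_k},$$
*then $|\langle T,g_k\rangle|\le\eta\sqrt d\,\|\nabla g\|$.*

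*Proof sketch.* We move a Gaussian a small distance along the field $T(H_{k-1})$, and add corrections that make $\Delta_k$ very small. By Theorem 3.4, $g$ cannot increase much under this displacement. By convexity, neither can its tangent planes. Appendix B gives the proof. ∎

This gives a test for any map $v$ with $\|v\|=O(\sqrt d)$. Suppose some $T$ has $\|T\|_{\rm flat}\le1$, $\|T\|_{\rm inj}\le d^{-\Omega(1)}$ and $\langle T,\hat v_k\rangle=\Omega(d)$. Then approximating $v$ to a small constant relative error requires size $\exp(d^{\Omega(1)})$.

## 4 Examples

We apply the test to two families of maps. The proofs are in Appendix D.

### 4.1 Transport maps with symmetries

**Proposition 4.1.** *Fix $\alpha,\eta>0$. There is $c>0$ such that the following holds for large $d$. Let $R$ be Haar distributed on a compact subgroup of $O(d)$, with $\mathbb E|\langle u,Ru\rangle|^3\le d^{-1-\alpha}$ for all unit vectors $u$. Let $f$ be invariant under the subgroup, with 1-Lipschitz gradient. Every convex circuit $g$ of size at most $\exp(d^c)$ satisfies*
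$$\|\nabla g-\nabla f\|\ge\min_{L\text{ affine}}\|L-\nabla f\|-\eta\sqrt d.$$
*The moment condition holds, for any $\alpha<1/2$, for the two-sided action of $O(n)\times O(n)$ on $n\times n$ matrices.*

This covers, for example, soft thresholding of singular values.

### 4.2 The inner problem of the minimax formulation

Let $A$ be a $d\times d$ matrix with unit rows $a_i$ and Gram matrix $\Gamma=AA^\top$. Assume
$$\|\Gamma-I\|_{\rm op}\le\tfrac12,\qquad|\Gamma-I|^2\ge\tfrac d{100},\qquad\max_{i\ne j}|\Gamma_{ij}|\le d^{-1/4}.$$
A symmetric $\Gamma$ with independent random off-diagonal entries $\pm1/(5\sqrt d)$ satisfies these conditions with high probability. Consider the one-hidden-layer ICNN
$$f(x)=\tfrac12|x|^2+\kappa\sum_{i=1}^d\log\cosh\langle a_i,x\rangle.$$

**Proposition 4.2.** *There are absolute constants $c,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and $d\ge d_0(\kappa)$, every convex circuit $g$ of size at most $\exp(d^c)$ satisfies $\|\nabla g-\nabla f^*\|\ge c\kappa^2\sqrt d$.*

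Take $P=(\nabla f^*)_\#\gamma$. Strong convexity gives $\mathcal V(f,g)-\mathcal V(f,f^*)\ge\frac12\|\nabla g-\nabla f^*\|^2$. So (2), restricted to such $g$ and to any class containing $f$, overestimates $W_2^2$ by $\Omega(\kappa^4d)$. In contrast, the iteration $x\mapsto y-\kappa A^\top\tanh(Ax)$ converges geometrically to $\nabla f^*(y)$, using $d$ unconstrained neurons per step.

## 5 Conclusion

Against Lipschitz test fields and a Gaussian source, a deep ICNN behaves like a one-hidden-layer network of nearly linear width. This bounds the family of smooth transport maps that it can represent, whatever the training algorithm. Removing the projection in Corollary 3.2 and treating other source distributions remain open.

## A Proof of Theorem 3.4

Put $\rho=1-\varepsilon$. Constants in this appendix depend only on $r$.

### A.1 From additive to multiplicative error

For $\beta\ge1$, let $\mathcal T(\beta)$ be the convex cone of positive $C^r$ functions with $\|\nabla^j\varphi\|_{\rm nuc}\le\beta^j\varphi$ for $1\le j\le r$. It contains $e^{\langle u,\cdot\rangle}$ for $|u|\le\beta$. It is preserved by translations, contractions of the argument and Gaussian smoothing. If $\varphi,\psi\in\mathcal T(\beta)$, the product and chain rules show that $\varphi\psi$, $1/(1+\varphi)$ and $\varphi/(1+\varphi)$ belong to $\mathcal T(C\beta)$.

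**Lemma A.1.** *Let $\delta=(C\beta)^r\Delta_r(X_0)$ with $C$ large. If $\delta\le1/2$, there is $X_1$ within total variation distance $\delta$ of $X_0$ such that $\mathbb E|X_1|^2\le4d$ and*
$$\mathbb E\varphi(X_1)\le4\,\mathbb E\varphi(Y)\qquad\text{for all }\varphi\in\mathcal T(\beta).\tag{3}$$

*Proof.* Fix a large constant $C'$ and let $\varphi\in\mathcal T(C'\beta)$ be bounded. Testing with $\varphi/(1+\varphi)$ gives $\mathbb E\min(1,\varphi(X_0))\le2\mathbb E\varphi(Y)+\delta$. Equivalently,
$$\min_{0\le w\le1}\mathbb E[(1-w+w\varphi)(X_0)]-2\mathbb E\varphi(Y)\le\delta.$$
The weights $w$ form a weak-* compact convex set, and the expression is affine in each of $w,\varphi$. By the minimax theorem, one $w$ works for all such $\varphi$.

Scaling $\varphi$ towards $0$ and $\infty$ gives $\mathbb Ew(X_0)\ge1-\delta$ and $\mathbb E(w\varphi)(X_0)\le2\mathbb E\varphi(Y)$. The latter extends to all of $\mathcal T(\beta)$ through $\varphi/(1+\varphi/n)\uparrow\varphi$. Let $X_1$ have the law of $X_0$ reweighted by $w$ and normalized. ∎

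We will take $\beta=C\log^4(Sd/\varepsilon)/\varepsilon^5$. The theorem is trivial if $\delta>1/2$. Otherwise, at the cost of its last error term, we may assume $X=(X_1+Z)/\sqrt2$. This vector has a density, satisfies (3), and has $\mathbb E|X|^2\le4d$.

### A.2 Gaussian measure of convex sets

Let $A$ be convex with $\gamma(A)>0$. Write $b_A,\Sigma_A$ for the mean and covariance of $\gamma$ conditioned on $A$, and put $D_A=\operatorname{tr}(I-\Sigma_A)$. We use three standard facts.

**(G1)** Jensen's inequality gives $\gamma(A+u)\ge\gamma(A)e^{-\langle u,b_A\rangle-|u|^2/2}$. Hence $|b_A|^2\le2\log(1/\gamma(A))$ and $\gamma(A+u)\ge\gamma(A)^2e^{-|u|^2}$.

**(G2)** By Prékopa's theorem, $(s,u)\mapsto\log\gamma(sA+u)$ is concave for $s>0$. Its gradient at $(1,0)$ is $(D_A-|b_A|^2,-b_A)$.

**(G3)** A density $e^{-V}$ with $\nabla^2V\succ0$ has covariance at most $\mathbb E(\nabla^2V)^{-1}$ (Brascamp and Lieb, 1976). In particular, $\Sigma_A\preceq I$.

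**Lemma A.2.** *If $A$ contains a ball with center $x_0$ and radius $r_0\le1$, then*
$$\log\frac1{\gamma(A)}\le C(1+|b_A|^2+D_A)\log\frac{2(d+|x_0|+|b_A|)}{r_0}.$$

*Proof.* Let $W$ have law $\gamma$ conditioned on $A$. Write the law of $W_t=e^{-t}W+\sqrt{1-e^{-2t}}Z$ as $e^{-V_t}\gamma$. Prékopa's theorem and differentiation of the Gaussian kernel give $0\preceq\nabla^2V_t\preceq(e^{2t}-1)^{-1}I$. By (G3),
$$e^{-2t}D_A=\operatorname{tr}(I-\operatorname{Cov}W_t)\ge(1-e^{-2t})\,\mathbb E\operatorname{tr}\nabla^2V_t(W_t).$$
Integration by parts now gives
$$\mathbb E|\nabla V_t(W_t)|^2=\mathbb E\operatorname{tr}\nabla^2V_t(W_t)+\mathbb E|W_t|^2-d\le\frac{D_A}{e^{2t}-1}+e^{-2t}|b_A|^2.$$
The left side is $-\frac{d}{dt}\mathrm{KL}(W_t\|\gamma)$, by de Bruijn's identity. Therefore
$$2\,\mathrm{KL}(W_t\|\gamma)\le-D_A\log(1-e^{-2t})+|b_A|^2.$$

Put $\theta=1/(10(d+|x_0|^2))$ and $A'=(1-\theta)A+\theta x_0$. Then
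$$\gamma(A')\ge(1-\theta)^de^{-\theta|x_0|^2/2}\gamma(A)\ge0.9\,\gamma(A),$$
and the $\theta r_0$-neighborhood of $A'$ lies in $A$. For $t\le1$ we have $\mathbb E|W_t-W|^2\le3t(d+|b_A|^2)$. Taking $t=\theta^2r_0^2/(10(d+|b_A|^2))$ gives $\mathbb P(W_t\in A)\ge1/2$. Hence $\mathrm{KL}(W_t\|\gamma)\ge\frac12\log(1/\gamma(A))-\log2$, and the lemma follows. ∎

**Lemma A.3.** *Let $K\ge1$ and $\beta\ge CK^2/\varepsilon$. Let $U$ be an intersection of at most $e^K$ halfspaces with $\gamma(\rho U)\ge e^{-K}$. For $|u|^2\le K$,*
$$\mathbb E\big[1_U(X)e^{\langle u,X\rangle}\big]\le32\,e^{|u|^2/2}\gamma(U-u).$$

*Proof.* The case $U=\mathbb R^d$ follows from (3). Otherwise put $A=U-u$. By (G1), $\gamma(\rho A)\ge e^{-3K}$. Since $A\supset\rho A+(\varepsilon/\rho)b_{\rho A}$, also $\gamma(A)\ge e^{-12K}$. Then (G1) and (G2) give $D_A\le D:=27K/\varepsilon$.

Let $E$ be spanned by the eigenvectors of $\Sigma_A$ with eigenvalue at most $1/2$. By (G3), $\dim E\le2D$. Write $A=\{y:\langle n_i,y-b_A\rangle\le1,\ i\le M\}$. Under $\gamma$ conditioned on $A$, each $\langle n_i,y-b_A\rangle$ is centered and at most $1$, so its first absolute moment is at most $2$. It is log-concave, so its variance is at most $C$. Thus the projection of $n_i$ onto $E^\perp$ has norm at most $C$.

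With $\alpha=14KD$, define
$$\varphi_0(y)=\frac2{1+M^{-1}\sum_ie^{\alpha(\langle n_i,y-b_A\rangle-1)}},\qquad\varphi(x)=\mathbb E\varphi_0\Big(\frac{x+Z}{\sqrt2}\Big)+\gamma(A).$$
We have $1_A\le\varphi_0\le2$. Outside the set $b_A+(1+1/D)(A-b_A)$ we have $\varphi_0\le\gamma(A)$, and by (G2) this set has measure at most $e\gamma(A)$. Hence $\mathbb E\varphi(Y)\le8\gamma(A)$.

To bound $\nabla^j\varphi$, let derivatives along $E^\perp$ act on $\varphi_0$ and derivatives along $E$ act on the density of $Z$. In nuclear norm, each derivative of the first kind costs a factor $C\alpha$. Any $i$ derivatives of the second kind produce a Hermite tensor on $E$, of nuclear norm at most $C(|Z_E|^2+\dim E)^{i/2}$.

The event $|Z_E|^2\le CD$ therefore contributes at most $(C\alpha)^j\varphi$. Its complement has probability at most $e^{-24K}$, so by Cauchy–Schwarz it contributes at most $(C\alpha)^j\gamma(A)$. Thus $\varphi\in\mathcal T(C\alpha)$.

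Finally, shifting $Z$ and applying (3),
$$\mathbb E\big[1_U(X)e^{\langle u,X\rangle}\big]\le e^{|u|^2/4}\,\mathbb E\big[e^{\langle u,X_1\rangle/\sqrt2}\varphi(X_1-u/\sqrt2)\big]\le4e^{|u|^2/2}\,\mathbb E\varphi(Y).\qquad∎$$

### A.3 Compressing a convex function

**Lemma A.4.** *There are constants $C_0,C_1$ with the following property. Let*
$$0<\lambda\le(\varepsilon/d)^{C_1},\qquad\Lambda=\log(1/\lambda),\qquad K=C_0\Lambda^2/\varepsilon^2,\qquad\beta\ge C_1K^2/\varepsilon.$$
*Let $z$ be a maximum of at most $e^{3K}$ affine functions with slopes of norm at most $1$, one of which is zero. Suppose $z(0)\le1$. Then some maximum $h$ of at most $e^K$ affine functions satisfies*
$$\operatorname{err}(h):=\mathbb E(z-h)_+(\rho X)+\mathbb E(h-z)_+(Y)\le\lambda^{2/3}.$$

*Proof.* We take $C_1$ large in terms of $C_0$. The constants $C$ below then do not depend on $C_0$. Let $\mu$ be the law of $\rho X$, and put
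$$L=3\sqrt d,\qquad\omega(t)=\lambda t+\tfrac12\int_0^t\min(1,x_+/\lambda)\,dx.$$
Then $\lambda\le\omega'\le1$ and $\omega(t)\ge\lambda t+(t_+-\lambda)/2$.

*Step 1: a variational problem.* Over functions $h=\max(0,l_1,\dots,l_N)$ with $l_i$ affine, $|\nabla l_i|\le L$ and $N+1\le e^{3K}$, minimize
$$J(h)=\mathbb E_\mu\,\omega(z-h)+\mathbb E_\gamma\,\omega(h-z)+\lambda\log(N+1).$$
Since $z-h$ is $(L+1)$-Lipschitz, its means under $\mu$ and $\gamma$ differ by at most $Cd$. Hence $J(h)\ge\operatorname{err}(h)/2-C\lambda d$. Also $J(z)\le3\lambda K$. So every $h$ with $J(h)\le J(z)$ satisfies
$$\operatorname{err}(h)\le\lambda^{2/3},\qquad h(0)\le\mathbb E_\gamma h\le L.$$
A minimizer exists, because intercepts are bounded above and pieces whose intercepts tend to $-\infty$ can be dropped. Fix a minimizer. Its pieces are distinct. It remains to bound $N$, and we may assume $N\ge1$.

*Step 2: choosing one region.* Put $s=(1+1/\rho)/2$. The regions $\{h=l_i\}$ overlap only in null sets. So one of them, $U=\{h=l\}$, satisfies
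$$\mu(U)+\gamma(sU)\le2/N.\tag{4}$$
Let $h^-$ be the maximum of the other pieces. The function $q=l-h^-$ is concave and $2L$-Lipschitz. Comparing $J(h^-)$ with $J(h)$ gives $\int_Uq\,d\mu\ge\lambda/(2N)$.

Consider the measures $\mu'=1_U\,\omega'(z-h)\mu$ and $\gamma'=1_U\,\omega'(h-z)\gamma$. Optimality in the intercept of $l$ says that they have the same mass $p$, which is positive. Let $m,m'$ be their normalized means. Optimality in the slope gives
$$m-m'=\xi\,\nabla l/L,\qquad\xi\ge0,\qquad\xi=0\text{ unless }|\nabla l|=L.\tag{5}$$

By Jensen's inequality, $p\,q(m)\ge\int q\,d\mu'\ge\lambda^2/(2N)$. Since $p\le2/N$, we get $q(m)\ge\lambda^2/4$. Thus $U$ contains the ball of radius $\lambda^2/(8L)$ about $m$.

We also have $q(m)\le l(m)\le L(1+|m|)$. Applying (3) to an exponential gives $pe^{\sqrt K|m|}\le4e^{K/2}$. Therefore
$$\frac{\lambda^2}{2N}\le pL\Big(1+\sqrt K+\frac{\log(4/p)}{\sqrt K}\Big).$$
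As $N\le e^{3K}$, this forces $\log(1/p)\le CK$. Substituting back,
$$|m|\le C\sqrt K,\qquad\gamma(U)\ge p\ge\lambda^3/N.\tag{6}$$

*Step 3: the mean of the region is small.* Put $A=sU$ and $b=b_A$. Apply Jensen's inequality to $\mu'$ and $\gamma'$, and Lemma A.3 to $U/\rho$ with parameter $CK$. For $|u|^2\le CK$ and all $u'$,
$$p\le32\,e^{|u|^2/2-\langle u,m/\rho\rangle}\gamma(U/\rho-u),\qquad p\le e^{|u'|^2/2-\langle u',m'\rangle}\gamma(U-u').$$
By (G2),
$$\gamma(U/\rho-u)\,\gamma(U-u')\le\gamma\Big(A-\frac{u+u'}2\Big)^2\le\gamma(A)^2e^{\langle b,u+u'\rangle}.$$
Taking $u=u'=0$ gives $\gamma(A)\ge p/6$, so $|b|^2\le CK$. We may therefore take $u=m/\rho-b$ and $u'=m'-b$. By (4) and (6),
$$|m/\rho-b|^2+|m'-b|^2\le4\log(\gamma(A)/p)+C\le C\Lambda.\tag{7}$$

Put $\varepsilon'=\varepsilon/\rho$. Since $\langle\nabla l,m\rangle=l(m)-l(0)\ge-L$, equation (5) gives
$$|m/\rho-m'|^2=|\varepsilon'm+\xi\nabla l/L|^2\ge\varepsilon'^2|m|^2-2\varepsilon'\xi+\xi^2\ge\varepsilon'^2(|m|^2-1).$$
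With (7), this shows $|m|^2+|b|^2\le C\Lambda/\varepsilon^2$.

*Step 4: the region is large.* By (G2), (4) and (6),
$$D_A\le|b|^2+\frac{\log\gamma(A)-\log\gamma(U)}{1-1/s}\le\frac{C\Lambda}{\varepsilon^2}.$$
Apply Lemma A.2 to $A$, with the dilate of the ball from Step 2. It gives
$$\log(N/2)\le\log(1/\gamma(A))\le C\Lambda^2/\varepsilon^2.$$
For $C_0$ large, $N+1\le e^K$. ∎

### A.4 Induction over the circuit

We may assume that $z_S$ is a gate and that $\pi:=\mathbb P(g(Y)>t)\le1/16$. Put $\lambda=(\varepsilon/(Sd))^C$ with $C$ large, and $\theta=\lambda^{1/4}$. Take $K$ as in Lemma A.4. Fix $t'>t$.

*Step 1: a scale for each gate.* Intersect $\{y:g(y)\le t,\ g(-y)\le t\}$ with a large centered ball. This gives a compact symmetric convex set $\Omega$ with $\gamma(\Omega^c)\le2\pi+\lambda$. In particular $g(0)\le t$. Let $a_i$ be a supporting affine function of $z_i$ at $0$.

Call $\zeta\in\mathbb R^S$ *feasible over $x$* if $\zeta_i=z_i(x)$ at affine nodes and $\zeta_i\ge\Phi_i(\zeta_j,\zeta_k)$ at gates. By monotonicity, feasibility implies $g(x)\le\zeta_S$.

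For each gate $i$ we claim there is $s_i>0$ with two properties:

- $z_i-a_i\le s_i$ on $\Omega$;
- some $\zeta$ feasible over $0$ has $\zeta_S\le t'$ and slack at least $s_i/2$ at gate $i$.

If $\max_\Omega(z_i-a_i)$ is positive, call it $s_i$ and let $y$ attain it. Take $\zeta_j=z_j(0)$ for $j<i$ and $\zeta_j=(z_j(y)+z_j(-y))/2$ for $j\ge i$. Convexity and monotonicity give the claim. If the maximum is zero, raise $z_i(0)$ by a sufficiently small $s_i$ and evaluate the later gates.

Averaging these vectors gives $\zeta^0$, feasible over $0$, with $\zeta_S^0\le t'$ and slack at least $s_i/(2S)$ at every gate $i$.

*Step 2: replacing the gates.* We define maxima $h_i$ of at most $e^K$ affine functions. At affine nodes, $h_i=z_i$. At a gate put
$$w_i=(\Phi_i(h_j,h_k)-a_i)/s_i.$$
By monotonicity, $w_i$ is a maximum of at most $e^{2K}$ convex functions, each depending only on a subspace of dimension at most three. In each subspace, cover the ball of radius $1/\lambda$ by a cubic grid of mesh $\lambda$, and take a supporting affine function at each grid point. This gives a family $\mathcal L_i$ of at most $e^{3K}-1$ minorants of $w_i$. A convex function on a cube is maximized at a vertex, so
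$$w_i(x)\le\max_{l\in\mathcal L_i}\big(l(x)+2\lambda|\nabla l|\big)\qquad\text{for }|x|\le1/\lambda.\tag{8}$$

Let $\tilde z_i$ be the maximum of $0$ and those $l\in\mathcal L_i$ with $|\nabla l|\le8/\varepsilon$ and $l(0)\le1$. Apply Lemma A.4 to $\varepsilon\tilde z_i/8$ and rescale. We obtain $\tilde h_i$ with error at most $\theta^2$ relative to $\tilde z_i$. Set $h_i=a_i+s_i(\tilde h_i-\theta)$. By Markov's inequality, each of the following fails with probability at most $\theta$:
$$h_i\le\max\big(a_i,\Phi_i(h_j,h_k)\big)\quad\text{at }Y,\tag{9}$$
$$a_i+s_i\tilde z_i\le h_i+2\theta s_i\quad\text{at }\rho X.\tag{10}$$

*Step 3: one polyhedron controls all gates.* Where (9) holds for all gates, induction gives $h_i\le z_i$ for all $i$. Therefore
$$U=\{y:\ h_S(y)\le t,\ \ l(y)\le1\text{ for all gates }i\text{ and all }l\in\mathcal L_i\}$$
satisfies $\gamma(U^c)\le2\pi+\lambda+S\theta\le1/4$. In particular, $U$ contains the centered ball of radius $1/2$. We can thus describe $U$ by at most $e^{4K}$ inequalities $\langle n_j,y\rangle\le1$ with $|n_j|\le2$.

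Let $F(y)=\sum_j\exp\big(\frac{10K}\varepsilon(\langle n_j,y\rangle-1-\frac\varepsilon2)\big)$. The function $F/(1+F)$ is at most $e^{-K}$ on $U$ and at least $1/2$ outside $(1+\varepsilon/2)U$. By (3),
$$\mathbb P\big(X\notin(1+\varepsilon/2)U\big)\le8\big(\gamma(U^c)+e^{-K}\big).$$
So, with probability at least $1-16\pi-\varepsilon$, the point $x=\rho X$ lies in $(1-\varepsilon/2)U$, has $|x|\le1/\lambda$, and satisfies (10) for all gates.

*Step 4: conclusion.* Fix such an $x$. Every $l\in\mathcal L_i$ has $l(0)\le1-|\nabla l|/2$, and hence $l(x)\le1-\varepsilon|\nabla l|/4$. The terms of (8) with $|\nabla l|>8/\varepsilon$ are therefore nonpositive. It follows that $w_i(x)\le\tilde z_i(x)+\theta$. By (10),
$$\Phi_i(h_j(x),h_k(x))\le h_i(x)+3\theta s_i.$$
Since $3\theta\le\varepsilon/(2S)$, convexity shows that $\rho\,(h_i(x))_i+\varepsilon\zeta^0$ is feasible over $\rho x$. Its last coordinate is at most $t'$, so $g(\rho^2X)\le t'$. The probability bound does not depend on $t'$, and we let $t'\downarrow t$. ∎

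## B Proof of Theorem 3.6

Constants in this appendix depend only on $k$.

### B.1 Tame tensor fields

**Lemma B.1.** *Contract tensors $A$ and $B$ along at least one index, leaving at least one free index on each. The result has flattening norm at most $\|A\|_{\rm flat}\|B\|_{\rm flat}$.*

*Proof.* Let $J$ be the contracted indices. Consider a flattening with rows $I_1K_1$ and columns $I_2K_2$, where $I_1,I_2$ come from $A$ and $K_1,K_2$ from $B$. After transposing if necessary, $I_1$ and $K_2$ are nonempty. The flattening is then the product of $A[I_1;I_2J]\otimes\mathrm{Id}_{K_1}$ and $\mathrm{Id}_{I_2}\otimes B[JK_1;K_2]$. ∎

Call a polynomial field $A=\sum_qA^{(q)}(H_q)$, with values of order $p\ge1$, *tame* if its degree and all $\|A^{(q)}\|_{\rm flat}$ are bounded by constants. For $p=1$ we require $A^{(0)}=0$. Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\gamma)$, acting on the last index. Tame fields have the following properties.

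1. If $A$ is tame, so is $\nabla A$, and so is $\nabla^*A$ when $p\ge2$. These operations only move an index between the value and the Hermite tensor.
2. Contracting one index of two tame fields of orders at least two gives a tame field. This follows from the product formula for Hermite polynomials and Lemma B.1.
3. If $p=1$, then $\mathbb E|A(Y)|^4\le Cd^2$. This follows from $|A^{(q)}|\le C\sqrt d$ and hypercontractivity.
4. If $p\ge2$, then $\mathbb E\|A(Y)\|_{\rm flat}\le\ell^C$.

For the last property, we use two known inequalities. In any norm, $\mathbb E\|F(Y)-\mathbb EF\|\le\frac\pi2\mathbb E\|\nabla F(Y)Z\|$ for independent $Y,Z$ (Pisier, 1986). For matrices of size at most $n$,
$$\mathbb E\Big\|\sum_iZ_iM_i\Big\|_{\rm op}\le C\sqrt{\log2n}\,\max\Big(\Big\|\sum_iM_iM_i^\top\Big\|_{\rm op},\Big\|\sum_iM_i^\top M_i\Big\|_{\rm op}\Big)^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Together they give
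$$\mathbb E\|A\|_{\rm flat}\le\|\mathbb EA\|_{\rm flat}+C\sqrt\ell\,\mathbb E\|\nabla A\|_{\rm flat},$$
and we induct on the degree.

### B.2 A nearly Gaussian perturbation

**Lemma B.2.** *Let $\|T\|_{\rm flat}\le1$ and $n=14k+2$. There are tame vector fields $v_1=T(H_{k-1}),v_2,\dots,v_n$ such that $\Psi_a(y)=y+\sum_{j=1}^na^jv_j(y)$ satisfies*
$$\Delta_k(\Psi_a(Y))\le a\|T\|_{\rm inj}+a^{n+1}\ell^C\qquad(0\le a\le1).$$

*Proof.* First treat $\Psi=y+\sum_{j\ge1}a^jv_j$ as a formal power series. Let matrices act on the last index of a tensor, and impose
$$A_k=T,\qquad B_p=(\nabla\Psi)^{-1}A_p,\qquad A_{p-1}=\nabla^*B_p\quad(2\le p\le k),\qquad\partial_a\Psi=A_1.$$
The coefficient of $a^{j-1}$ in $A_1$ involves only $v_1,\dots,v_{j-1}$. So these equations determine the $v_j$ recursively, with $v_1=T(H_{k-1})$. By properties 1 and 2, all coefficients up to order $n$ are tame.

Now truncate $\Psi$ after $a^n$, and $A_p,B_p$ after $a^{n-1}$. The identities $\partial_a\Psi_a=A_1$ and $A_{p-1}=\nabla^*B_p$ remain exact. Also $(\nabla\Psi_a)B_p=A_p+a^nR_p$, with $R_p$ tame uniformly for $a\in[0,1]$.

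Let $\varphi$ be a test function for $\Delta_k$. Integration by parts gives
$$\mathbb E\langle\nabla^{p-1}\varphi(\Psi_a),A_{p-1}\rangle=\mathbb E\langle\nabla^p\varphi(\Psi_a),A_p+a^nR_p\rangle.$$
Consequently,
$$\frac d{da}\mathbb E\varphi(\Psi_a)=\mathbb E\langle\nabla^k\varphi(\Psi_a),T\rangle+a^n\sum_{p=2}^k\mathbb E\langle\nabla^p\varphi(\Psi_a),R_p\rangle.$$
By property 4, this is at most $\|T\|_{\rm inj}+a^n\ell^C$ in absolute value. Integrate in $a$. ∎

### B.3 Completing the proof

Normalize $\|\nabla g\|=1$. Let $a=(\eta/\ell)^{C'}$ with $C'$ large, and choose $C_k$ so that $\|T\|_{\rm inj}\le a^{14k+1}$. If $d<a^{-5}$, then $|T|\le d^{k/2}\|T\|_{\rm inj}\le a$, and Cauchy–Schwarz proves the claim. Assume $d\ge a^{-5}$.

For independent $Y',Z$, put
$$Y=\frac{Y'+Z}{\sqrt2},\qquad\tilde X=(1-a^2)^2\,\frac{\Psi_a(Y')+Z}{\sqrt2}.$$
By property 3, $\tilde X-Y=av_1(Y')/\sqrt2+O(a^2\sqrt d)$ in $L^4$, and $\mathbb E|\Psi_a(Y')|^2\le2d$.

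The Poincaré inequality gives $\mathbb P(|g(Y)-\mathbb Eg(Y)|>1/a)\le a^2$. Apply Theorem 3.4 with $r=k$ and $\varepsilon=a^2$. Since $\log(Sd/\varepsilon)\le3/a$, Lemma B.2 yields
$$\mathbb P\big(g(\tilde X)>\mathbb Eg(Y)+1/a\big)\le17a^2+Ca^{-14k}\big(a^{14k+2}+a^{14k+3}\ell^C\big)\le Ca^2.$$
Outside an event of probability $Ca^2$, convexity therefore gives
$$\langle\nabla g(Y),\tilde X-Y\rangle\le g(\tilde X)-g(Y)\le2/a.$$
By Hölder's inequality, the exceptional event contributes at most $Ca^{3/2}\sqrt d$ to the expectation of the left side. Finally, $\mathbb E[v_1(Y')\mid Y]=2^{-(k-1)/2}v_1(Y)$. Dividing by $a$, we obtain
$$\langle T,g_k\rangle\le C\big(a^{-2}+\sqrt{ad}\big)\le C\sqrt{ad}\le\eta\sqrt d.$$
The same argument applies to $-T$. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

**Lemma C.1.** *If $v$ is 1-Lipschitz, then $\|\hat v_k\|_{\rm flat}\le C(k)$ for $k\ge2$. The part of $v$ formed by the coefficients with $k>k_0$ has norm at most $\sqrt{d/k_0}$.*

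*Proof.* Consider a flattening into groups of sizes $p$ and $q$, with the output index in the first group. Let $A,B$ be tensors of these orders with $|A|=|B|=1$. For independent $Y',Z$, Gaussian integration by parts gives
$$\langle\hat v_k,A\otimes B\rangle=2^{(k-2)/2}\,\mathbb E\Big\langle A(H_{p-1}(Y')),\ \nabla v\Big(\frac{Y'+Z}{\sqrt2}\Big)B(H_{q-1}(Z))\Big\rangle.$$
This is bounded by a constant because $\|\nabla v\|_{\rm op}\le1$. The second claim follows from $\sum_k(k-1)|\hat v_k|^2/(k-1)!=\mathbb E|\nabla v|^2\le d$. ∎

*Proof of Theorem 3.1.* Put $M=\sqrt d\,\|\nabla g\|$ and $k_0=\lceil9/\eta^2\rceil$. By Lemma C.1, the terms of (1) with $k>k_0$ contribute at most $\eta M/3$ to $\mathbb E\langle\nabla g,v\rangle$.

Let $\eta'$ be small in terms of $\eta$. By Theorem 3.6, there is $\Theta=\ell^{C(\eta)}$ such that, for $2\le k\le k_0$ and all $T$,
$$|\langle T,g_k\rangle|\le\eta'M\max\big(\|T\|_{\rm flat},\Theta\|T\|_{\rm inj}\big).$$
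By duality, $g_k=F_k+N_k$, where $\|F_k\|_{\rm nuc}\le\eta'M\Theta$ and $|\langle T,N_k\rangle|\le\eta'M\|T\|_{\rm flat}$ for all $T$. We may symmetrize both terms. By polarization, $F_k$ is then a combination of tensors $u^{\otimes k}$, $|u|=1$, with total absolute weight at most $C(k)\eta'M\Theta$.

Sample $n$ of these terms independently in proportion to their weights, as in Maurey's argument. The mean squared Frobenius error is at most $(C(k)\eta'M\Theta)^2/n$. So with $n=O(d\Theta^2)$ there is
$$F_k'=\sum_{i\le n}c_{ki}u_{ki}^{\otimes k},\qquad|F_k-F_k'|\le\eta'M/\sqrt d,$$
with the same bound on the total weight. Hence $|\langle T,g_k-F_k'\rangle|\le2\eta'M\|T\|_{\rm flat}$.

Let $\mathrm{He}_k$ be the one-dimensional Hermite polynomial, and put
$$s_0(y)=\langle g_1,y\rangle+\sum_{k=2}^{k_0}\sum_i\frac{c_{ki}}{k!}\mathrm{He}_k(\langle u_{ki},y\rangle).$$
By (1) and Lemma C.1, $|\mathbb E\langle\nabla g-\nabla s_0,v\rangle|\le2\eta M/3$ when $\eta'$ is small.

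It remains to replace the polynomials by ReLUs. Approximate $\mathrm{He}_k'$ within $1/\Theta$ in the one-dimensional Gaussian $L^2$ norm by a step function of the same mean. Its number of jumps, their locations and its values can be bounded by $\Theta^{C(k)}$. If $e$ is the error and $|u|=1$, the Poincaré inequality gives
$$\big|\mathbb E[e(\langle u,Y\rangle)\langle u,v(Y)\rangle]\big|\le\Theta^{-1}\big(\operatorname{Var}\langle u,v(Y)\rangle\big)^{1/2}\le\Theta^{-1}.$$
The total change is thus at most $\sum_{k,i}|c_{ki}|/\Theta\le\eta M/3$. The antiderivative of a step function is a sum of ReLUs and an affine function, and a linear function is a difference of two ReLUs. This gives $s$ with the stated bounds. ∎

*Proof of Corollary 3.2.* We have $\|\nabla g\|\le2\sqrt d$. Apply Theorem 3.1 with accuracy $\eta^2/4$. The field $\Pi\nabla g-\Pi\nabla s$ is 2-Lipschitz, and projections are firmly nonexpansive. Hence
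$$\|\Pi\nabla g-\Pi\nabla s\|^2\le\mathbb E\langle\nabla g-\nabla s,\Pi\nabla g-\Pi\nabla s\rangle\le\eta^2d.$$
Since $\|\Pi\nabla g-v\|\le\theta\sqrt d$, part 1 follows.

The gradient of a neuron with unit direction is $\frac12$-Hölder in $(u,b)$ as an element of $L^2(\gamma)$. So rounding the $O(d^2\ell^C)$ parameters to precision $(d\ell)^{-C}$ changes $\nabla s$ by at most $\eta\sqrt d$. The parameter bounds of Theorem 3.1 now give part 2. ∎

## D Proofs for Section 4

*Proof of Proposition 4.1.* The tensors $f_k$ are invariant, and $|f_k|\le C(k)\sqrt d$ for $k\ge2$. For $k\ge3$ and $|u|=1$,
$$|\langle f_k,u^{\otimes k}\rangle|=|\langle f_k,\mathbb E(Ru)^{\otimes k}\rangle|\le|f_k|\big(\mathbb E\langle u,Ru\rangle^k\big)^{1/2}\le C(k)d^{-\alpha/2}.$$
By polarization, $\|f_k\|_{\rm inj}\le C(k)d^{-\alpha/2}$.

Let $w$ be $\nabla f$ minus its best affine approximation, so $\|w\|\le\sqrt d$. We may assume $\|w\|\ge\eta\sqrt d$ and $\|\nabla g-\nabla f\|\le\sqrt d$. Then $\|\nabla g-g_1\|\le2\sqrt d$. Apply Theorem 3.6 to $g-\langle g_1,\cdot\rangle$ for $3\le k\le k_0$, and Lemma C.1 for $k>k_0$, with $k_0$ large. This gives $\mathbb E\langle\nabla g,w\rangle\le\eta^2d$. Hence $\|\nabla g-\nabla f\|\,\|w\|\ge\|w\|^2-\eta^2d$, which proves the inequality.

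For matrices, $d=n^2$. The polar factor $O$ of a standard Gaussian matrix $G$ is Haar distributed, and $\mathbb E[G\mid O]=c_n\sqrt n\,O$ with $c_n\ge c$. By Jensen's inequality, for independent copies,
$$\mathbb E|\langle u,OuO'\rangle|^3\le Cn^{-3}\,\mathbb E|\langle u,GuG'\rangle|^3\le Cd^{-3/2}.$$
The last step uses that $\langle u,GuG'\rangle$ is a centered quadratic Gaussian polynomial of variance one. ∎

*Proof of Proposition 4.2.* Write $\phi=\tanh$, $u=Ay$ and $w=\Gamma\phi(u)$. The point $x=\nabla f^*(y)$ solves $x=y-\kappa A^\top\phi(Ax)$. Hence $Ax=u-\kappa w+O(\kappa^2\sqrt d)$. Each $w_i$ is an odd $C$-Lipschitz function of $y$, so $\mathbb Ew_i^4\le C$. Taylor's formula gives $\|\nabla f^*-\nabla F\|\le C\kappa^3\sqrt d$, where
$$F(y)=\tfrac12|y|^2-\kappa\sum_i\log\cosh u_i+\tfrac{\kappa^2}2\langle\phi(u),\Gamma\phi(u)\rangle.$$

Let $b_i$ be the columns of $A^{-1}$, and put $T=\sum_{i\ne j}\Gamma_{ij}\,b_i^{\otimes3}\otimes b_j^{\otimes3}$. Up to the action of $A^{-1}$ on each index, $T$ is a contraction of $\Gamma-I$ with two copies of $\sum_ie_i^{\otimes4}$. So $\|T\|_{\rm flat}\le C$ by Lemma B.1. Hölder's inequality gives $\|T\|_{\rm inj}\le C\max_{i\ne j}|\Gamma_{ij}|\le Cd^{-1/4}$.

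Differentiation along $b_i$ is $\partial/\partial u_i$. Therefore
$$\langle T,F_6\rangle=\kappa^2\sum_{i\ne j}\Gamma_{ij}^2\,\mathbb E[\phi'''(u_i)\phi'''(u_j)]=\kappa^2|\Gamma-I|^2\big(\tau^2+O(d^{-1/4})\big).$$
Here $\tau=\mathbb E\phi'''(u_1)=\operatorname{Cov}(\phi'(u_1),u_1^2)$, which is negative because $\phi'$ decreases with $|u_1|$. For small $\kappa$ and large $d$, it follows that $\langle T,(f^*)_6\rangle\ge c\kappa^2d$.

We may assume $\|\nabla g\|\le2\sqrt d$. Theorem 3.6 then gives $|\langle T,g_6\rangle|\le c\kappa^2d/2$. Since $\|T(H_5)\|\le C\sqrt d$, Cauchy–Schwarz completes the proof. ∎

## E Further discussion of related work

Hertrich and Loho (2024) bound the size of ICNNs from below by extension complexity. They deduce exponential bounds for matching and other combinatorial problems. Hertrich and Stargalla (2026) prove lower bounds for the related model of tropical circuits with scalar multiplication. Bakaev et al. (2025) prove depth lower bounds for exact representation. Fawzi (2018) proves an average-case lower bound, in terms of Gaussian width, for polyhedral approximations of the set of density matrices. These results concern specific targets, whereas Theorems 3.1 and 3.6 describe every network. Korotin et al. (2021) and Amos (2023) study the accuracy of ICNN solvers and of their conjugation step experimentally.

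Lemma A.4 is closest to the sparsification of Gaussian suprema by De et al. (2024) and Nadimpalli (2026). Those results approximate under a single Gaussian measure, with a number of pieces at least exponential in a power of the inverse error. Our lemma asks for opposite inequalities under two slightly different measures. This gives a quasi-polynomial dependence on the inverse error, which allows a union bound over all gates.

Several proof ideas come from elsewhere. The gate-by-gate replacement follows Razborov's (1985) method of approximations, with Lemma A.4 in the role of the sunflower lemma. Lemma A.1 adapts the minimax proof of the dense model theorem (Reingold et al., 2008). Soft-maximum smoothing is used as in Chernozhukov et al. (2013). Lemma B.2 is a formal version of the flow construction of Moser (1965). The tensor in Proposition 4.2 is modeled on Aaronson's (2010) forrelation.
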